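# A sharp condition and a two-sided error bound for feasible inference on the ROC curve with delta-sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the studentized estimator of the receiver operating characteristic curve at a point, when the distribution functions, the quantile and the densities are all estimated with one delta-sequence $\delta$. Let $\eta_n=\int\min(|\delta|,\delta^2/n)$ and let $b_n$ be the standardized smoothing bias. If the densities are positive and continuous at the threshold, then $\eta_n\to0$ and $b_n\to0$ give a standard normal limit. The delta-sequence may change sign and needs no smoothness. Suppose in addition that the densities are locally Lipschitz and that $\delta$ is nonnegative with support in $[-h,h]$, where $h\to0$. Then both conditions are necessary, and the Kolmogorov distance to the normal law has the exact order $\eta_n+\min(1,|b_n|)$, up to an additive term of order $n^{-1/2}+h$. The proofs use an exact formula for the sample seen from its smoothed quantile, and a sumset inequality on the circle.

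**Keywords:** ROC curve; delta-sequence; studentization; Berry–Esseen bound; lower bound

## 1 Introduction

This paper is about the normal approximation of a smoothed estimator of the receiver operating characteristic (ROC) curve. For two cumulative distribution functions (cdfs) $F$ and $G$, the curve is
$$ROC(v)=1-G(F^{-1}(1-v)).$$
In medicine, it gives the sensitivity of a diagnostic test at false positive rate $v$. The asymptotic variance of its estimators contains the ratio of the two densities at the threshold $F^{-1}(1-v)$ (see [Hsieh and Turnbull, 1996]). [Li and Potiron] estimate every ingredient with one positive delta-sequence, and their Theorem 1 states a central limit theorem (CLT) for the resulting feasible, or studentized, statistic. We ask which delta-sequences allow this CLT and how accurate it can be.

Smoothed quantiles go back to [Nadaraya, 1964]. [Ralescu and Sun, 1993] give necessary and sufficient conditions for their asymptotic normality without studentization. [Lloyd, 1998] studies smoothed ROC curves. Closest to our error bound are [Hall and Sheather, 1988], who expand the law of a studentized quantile, and [Hall et al., 2004], who analyze the coverage of kernel intervals for the ROC curve. Error terms of orders $1/(nh)$ and $\sqrt n h^2$ are familiar from such work on regular smoothers. [Devroye, 1983] characterizes $L^1$ consistency of density estimators with an arbitrary kernel, but this says nothing about their value at a point chosen from the data.

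That value is the difficulty here. [Li and Potiron] control it by uniform consistency of the density estimator (their Lemma 3). Uniform consistency is known for Riemann integrable kernels with $nh/\log n\to\infty$ (see [Bertrand-Retali, 1978]). We show that it can fail at every bandwidth under their conditions.

Theorem 1 proves the feasible CLT by another route, without positivity or square integrability of $\delta$. Theorem 2 is the main result. For locally Lipschitz densities, it bounds the error of the CLT from above and below, uniformly over all nonnegative $\delta$ with small support. In that setting, the conditions of Theorem 1 cannot be weakened.

The main tool is an identity of Rice type. Seen from its smoothed quantile, the sample consists of $n-1$ ordinary observations and one observation placed so as to solve the quantile equation. [Skovgaard, 1990] gives related formulas for smooth estimating equations. For nonnegative $\delta$ with small support, the position of the extra observation is governed by a random walk modulo one. The sumset inequality of [Raikov, 1939] prevents this walk from avoiding the peaks of $\delta$ while the density ratio is estimated consistently.

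## 2 Setting

This section fixes the model. The samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are i.i.d. and independent of each other, with cdfs $F,G$ and densities $f,g$. We assume $\lambda_n=n/m\to\lambda\in(0,\infty)$. Fix $0<v<1$ and put
$$p=1-v,\qquad q=F^{-1}(p),\qquad \theta=ROC(v).$$
Throughout, $f(q)>0$ and $g(q)>0$. The slope and the asymptotic variance are
$$\rho=g(q)/f(q),\qquad V=\lambda_n\theta(1-\theta)+p(1-p)\rho^2 .$$
Exchanging the two samples turns each result into one for the ordinal dominance curve.

## 3 Estimation

This section defines the statistic and the two quantities that govern it. Let $\delta=\delta_n$ be an integrable Borel function with $\int\delta=1$, and let $K(y)=\int_{-\infty}^y\delta$. Set
$$\widehat f(t)=\frac1n\sum_{i=1}^n\delta(t-X_i),\qquad \widehat F(t)=\frac1n\sum_{i=1}^nK(t-X_i),$$
and define $\widehat g,\widehat G$ as the corresponding averages over the second sample. [Li and Potiron] integrate $\widehat f$ from $0$ instead of $-\infty$. The two versions agree when no estimated mass falls on the negative axis.

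Let $\widehat q$ be the smallest solution of $\widehat F=p$. Put $\widehat\theta=1-\widehat G(\widehat q)$ and $\widehat\rho=\widehat g(\widehat q)/\widehat f(\widehat q)$. The feasible statistic is
$$T=\frac{\sqrt n(\widehat\theta-\theta)}{\sqrt{\widehat V}},\qquad \widehat V=\lambda_n\widehat\theta(1-\widehat\theta)+p(1-p)\widehat\rho^{\,2}.$$
In density ratios, $0/0=0$ and $x/0=\infty$ for $x\ne0$. We set $T=0$ if $\widehat V=\infty$, and $T=\pm\infty$ according to the sign of the numerator if $\widehat V\le0$. Let $N$ be standard normal, with cdf $\Phi$ and density $\varphi$, and let
$$d_n=\sup_x|\mathbb P(T\le x)-\Phi(x)|.$$

Write $\bar F=F*\delta$ and $\bar G=G*\delta$, and let $\bar q$ be the smallest solution of $\bar F=p$. We define
$$\eta_n=\int\min\Big(|\delta(y)|,\frac{\delta(y)^2}{n}\Big)dy,\qquad b_n=\frac{\sqrt n\,(G(q)-\bar G(\bar q))}{\sqrt V}.$$

## 4 Theory

We begin with delta-sequences in the sense of [Watson and Leadbetter, 1964], which may change sign.

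**Condition 1.** We have $\sup_n\int|\delta|<\infty$, and $\sup_{|y|\ge\epsilon}|\delta(y)|+\int_{|y|\ge\epsilon}|\delta|\to0$ for every $\epsilon>0$.

**Condition 2.** One of the following holds.

(a) The densities $f$ and $g$ are continuous at $q$.

(b) The point $q$ is a Lebesgue point of $f$ and $g$, and $\delta$ vanishes outside $[-Cn^{-1/2},Cn^{-1/2}]$ for some constant $C$.

**Theorem 1.** *Assume Conditions 1 and 2, and $\eta_n\to0$. Then $\widehat F=p$ has exactly one solution with probability tending to one, and $\widehat f(\widehat q)\to f(q)$ and $\widehat g(\widehat q)\to g(q)$ in probability. Moreover, $T\xrightarrow{\mathcal D}N$ if and only if $b_n\to0$. Under Condition 2 (b), $b_n\to0$ always holds.*

Condition 2 (a) of [Li and Potiron] requires $n^{-1}\int\delta^2\to0$ and a Lyapunov condition, so it implies $\eta_n\to0$. Their Condition 2 (f) implies $b_n\to0$. Our Condition 2 (b) covers arbitrary densities, at almost every $v$ with $ROC'(v)>0$.

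The lower bound needs a further condition.

**Condition 3.** The densities $f$ and $g$ are Lipschitz near $q$. The function $\delta$ is nonnegative and vanishes outside $[-h,h]$.

Let $Q(w)=\inf\{y:K(y)\ge w\}$. Let $W\in(0,1]$ be congruent to $np-\sum_{i\ge2}K(\bar q-X_i)$ modulo one, and set
$$\widetilde f=\frac1n\Big(\delta(Q(W))+\sum_{i\ge2}\delta(\bar q-X_i)\Big),\qquad \widetilde g=\widehat g(\bar q),\qquad R=\widetilde g/\widetilde f. \tag{1}$$
Finally, put $\xi(y)=\big((\lambda_n\theta(1-\theta)+p(1-p)y^2)/V\big)^{1/2}$ and $r_n=n^{-1/2}+h$.

**Theorem 2.** *Assume Condition 3. There are positive constants $c,C,h_0,n_0$, which do not depend on $\delta$, such that for $n\ge n_0$ and $h\le h_0$,*
$$c\big(\eta_n+\min(1,|b_n|)\big)-Cr_n\ \le\ d_n\ \le\ C\big(\eta_n+\min(1,|b_n|)+r_n\big). \tag{2}$$
*If $|b_n|\le1$, we also have*
$$\sup_{x\neq0}\big|\mathbb P(T\le x)-\mathbb E\,\Phi(x\,\xi(R)-b_n)\big|\le C\big(r_n+\sqrt{r_n\eta_n}\big). \tag{3}$$

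Expression (3) describes the law of $T$ even when the CLT fails. Expression (2) immediately gives the following characterization.

**Corollary 1.** *Assume Condition 3 with $h\to0$. Then $T\xrightarrow{\mathcal D}N$ if and only if $\eta_n\to0$ and $b_n\to0$.*

For a fixed kernel, square integrability is irrelevant to the CLT but necessary for the Berry–Esseen rate.

**Corollary 2.** *Let $\delta(y)=k(y/h)/h$, where $k$ is any probability density on $[-1,1]$ and $h\to0$. Assume that $f$ and $g$ are continuously differentiable near $q$, with $(g/f)'(q)\ne0$. Then*
$$d_n+n^{-1/2}\asymp\min\big(1,\ \eta_n+\sqrt n\,h^2\big). \tag{4}$$
*We have $d_n=O(n^{-1/2})$ if and only if $\int k^2<\infty$ and $h\asymp n^{-1/2}$. For every $k$ and every such bandwidth sequence, there is a rescaling of the scores under which $d_n$ is not $o(n^{-1/2})$.*

## 5 Examples

The first example shows that uniform consistency cannot be the basis of a proof.

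**Example 1.** Let $k$ be the uniform density on a closed, nowhere dense subset of $[0,1]$ of positive measure. It satisfies Conditions 1 and 2 (a) of [Li and Potiron] whenever $h\to0$ and $nh\to\infty$. For every sample and every bandwidth, $\widehat f$ vanishes on an open dense set. Their Lemma 3 is therefore false. Its proof bounds the supremum of an expectation where the expectation of a supremum is needed. Yet, under the assumptions of Corollary 2, this kernel with $h=n^{-1/2}$ gives $d_n=O(n^{-1/2})$.

**Example 2.** Let $k(y)$ be proportional to $|y|^{-1/(1+\gamma)}$ for $0<|y|\le1$, where $0<\gamma<1$. Then $\eta_n\asymp\min(1,(nh)^{-\gamma})$. Under the assumptions of Corollary 2, the best rate over bandwidths $h\to0$ is exactly $n^{-3\gamma/(4+2\gamma)}$. Thus every exponent in $(0,1/2)$ occurs.

The last example shows that the support assumption in Corollary 1 cannot simply be replaced by Condition 1.

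**Example 3.** Let $F$ and $G$ be uniform on $[0,1]$ and $[0,2]$, with $v=1/2$. For $\epsilon=n^{-3}$, take
$$\delta=(1-\epsilon)\epsilon^{-1}\mathbb 1_{[0,\epsilon]}+2\epsilon\,\mathbb 1_{[-5/4,-3/4]}.$$
With probability tending to one, no two scores are within $2\epsilon$ of each other, and $\widehat q$ is a fixed central order statistic plus a nonrandom $y_n\in(0,\epsilon]$. Redefine $\delta(y_n)=n\epsilon$. Then $\widehat f(\widehat q)=\epsilon$ on this event, and $\widehat g(\widehat q)/\epsilon\to1/2=\rho$ in probability. The CLT for the empirical ROC curve gives $T\xrightarrow{\mathcal D}N$, although $\eta_n\to1$.

## 6 Discussion

Under Condition 3, and up to $r_n$, the order of the error depends on $\delta$ only through $\eta_n$ and $b_n$. For a square integrable kernel, the bandwidth $n^{-1/3}$ commonly used for cdfs gives an error of exact order $n^{-1/6}$ under the assumptions of Corollary 2.

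The lower bound in (2) is uninformative when $\eta_n+|b_n|$ is below a constant multiple of $r_n$. We claim no lower bound for signed delta-sequences, and we do not treat the area estimators of [Li and Potiron].

# Supplementary materials

## 7 Proofs

The positive constants $c,C$ may change from line to line, and $|B|$ is the Lebesgue measure of a set $B$. Put $a=\sqrt{np(1-p)}$. The variables $t$ and $u$ are always related by
$$t=\bar q+\frac{au}{nf(q)},$$
and $\widehat u$ corresponds to $t=\widehat q$. Define
$$W_t=np-\sum_{i\ge2}K(t-X_i),\qquad X^t=(t-Q(W_t),X_2,\dots,X_n),\qquad Z(t)=\frac{\sqrt n(\bar G(\bar q)-\widehat G(t))}{\sqrt V}.$$
Then $T=(Z(\widehat q)+b_n)(V/\widehat V)^{1/2}$. Also put $\kappa=\rho\sqrt{p(1-p)/V}$ and $\kappa'=\sqrt{1-\kappa^2}$.

We use the area formula in the following form. If a function $\phi$ is differentiable at each point of a Borel set $A$ and one-to-one on $A$, then it maps the measure $|\phi'(x)|dx$ on $A$ to Lebesgue measure on $\phi(A)$ (see [Federer, 1969], 3.1.8 and 3.2.5).

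Let $E$ be the set of $y\in Q((0,1))$ with $K'(y)=\delta(y)>0$, and let $\delta^*=\delta\mathbb 1_E$. The absolutely continuous function $K$ maps $Q((0,1))$ one-to-one onto $(0,1)$, and it has no negative derivative there. Hence $Q$ maps the uniform law on $(0,1)$ to the density $\delta^*$. If $\delta\ge0$, then $\delta^*=\delta$ almost everywhere. Let $\widehat f^*$ be the density estimator built from $\delta^*$.

Our first lemma describes the sample $X=(X_1,\dots,X_n)$ as seen from $\widehat q$. Call a sample *simple* if $\widehat F=p$ has exactly one solution, $\widehat f(\widehat q)>0$, and $K'(\widehat q-X_i)=\delta(\widehat q-X_i)$ for all $i$.

**Lemma 1.** *Let $\Psi\ge0$ be a symmetric Borel function on $\mathbb R^n$. If $\delta\ge0$ has compact support, then*
$$\mathbb E\Psi(X)=n\int\mathbb E\big[\Psi(X^t)f(t-Q(W_t));\ 0<W_t\le1\big]dt, \tag{5}$$
*and $\widehat q(X^t)=t$ whenever $0<W_t\le1$. For general $\delta$, if $\Psi$ vanishes outside the simple samples, then*
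$$\mathbb E\Big[\Psi(X)\frac{\widehat f^*(\widehat q)}{\widehat f(\widehat q)}\Big]=n\int\mathbb E\big[\Psi(X^t)f(t-Q(W_t));\ 0<W_t<1,\ Q(W_t)\in E\big]dt. \tag{6}$$

*Proof of Lemma 1.* Let $\delta\ge0$. The map $\widehat q$ is nondecreasing in each observation and commutes with common translations. It is therefore Lipschitz, and $\sum_i\partial_i\widehat q=1$ almost everywhere. By symmetry, $\mathbb E\Psi=n\mathbb E[\Psi\,\partial_1\widehat q]$.

Fix $X_2,\dots,X_n$. We have $\widehat q\le t$ exactly when $K(t-X_1)\ge W_t$. This always holds if $W_t\le0$ and never holds if $W_t>1$. Otherwise it means $X_1\le t-Q(W_t)$, and continuity gives $\widehat q(X^t)=t$. For all but countably many $t$, the equation $\widehat q=t$ thus has the single solution $X_1=t-Q(W_t)$ if $0<W_t\le1$, and no solution otherwise. Changing variables from $X_1$ to $t$ gives (5).

Now let $\delta$ be general. At a simple sample, $\widehat F-p$ changes sign and is bounded away from zero outside each neighborhood of $\widehat q$. So $\widehat q$ is continuous there as a function of $X_1$. Expanding $\widehat F(\widehat q)=p$ to first order gives $\partial_1\widehat q=\delta(\widehat q-X_1)/(n\widehat f(\widehat q))$. By symmetry, the left side of (6) is $n\mathbb E[\Psi\,\partial_1\widehat q;\ \widehat q-X_1\in E]$. On this event, $\widehat q=t$ forces $X_1=t-Q(W_t)$. The area formula gives (6). □

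The next lemma extracts uniform components from the summands of $W_t$, by the classical splitting device.

**Lemma 2.** *Let $B\subset(0,1)$ be a Borel set on which $\delta(Q(w))\le H$ and $f(t-Q(w))\ge c$. Then $K(t-X_1)$ can be generated by tossing a coin with success probability $c|B|/H$ and, on success, drawing uniformly from $B$.*

*Proof of Lemma 2.* After removing a null set, $Q(B)\subset E$. For $A\subset B$,
$$\mathbb P(K(t-X_1)\in A)\ge\int_{Q(A)}f(t-y)dy\ge\frac cH\int_{Q(A)}\delta=\frac cH|A|.\qquad\square$$

We now collect the consequences of the assumptions of Theorem 1. Put
$$e_n(u)=\int\big(|f(t-y)-f(q)|+|g(t-y)-g(q)|\big)|\delta(y)|dy.$$

**Lemma 3.** *Under the assumptions of Theorem 1, the following hold.*

*(a) For large $n$ and all $s$, $\operatorname{sign}(s-\bar q)(\bar F(s)-p)\ge c\min(|s-\bar q|,1)-Cn^{-1/2}$.*

*(b) The functions $e_n(u)$ and $\mathbb E|\widehat f(t)-f(q)|$ tend to zero in $L^1_{\rm loc}(du)$. The analogous statement holds for $\widehat f^*$, for $\widehat g$, and for estimators computed from half a sample.*

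*(c) If $e_n(u)\to0$, then $\sup_{B\subset(0,1)}\big|a\,\mathbb P(W_t\in B)-\varphi(u)|B|\big|\to0$.*

*Proof of Lemma 3.* By Condition 1, $\bar F\to F$ uniformly, so $\bar q\to q$. Under Condition 2 (a), $f*\delta\ge f(q)/2$ on a fixed neighborhood of $q$ for large $n$, and $e_n\to0$ locally uniformly. Under Condition 2 (b), differentiability of $F$ at $q$ gives
$$|\bar F(s)-p-f(q)(s-q)|\le f(q)|s-q|/2+Cn^{-1/2}$$
on a fixed neighborhood. Then $\bar q-q=O(n^{-1/2})$, and Fubini's theorem gives $e_n\to0$ in $L^1_{\rm loc}$. Part (a) follows in both cases.

Put $\epsilon_n=\sqrt{\eta_n}$. For large $n$,
$$\int|\delta|\,\mathbb 1\{|\delta|>\epsilon_nn\}\le\epsilon_n. \tag{7}$$
The terms of $\widehat f(t)$ with $|\delta|>\epsilon_nn$ have total absolute mean at most $C\epsilon_n+e_n(u)$. The sum of the other terms has variance at most $\epsilon_n(C+e_n(u))$. Since $|\mathbb E\widehat f(t)-f(q)|\le e_n(u)$, part (b) follows. The other estimators are treated identically.

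For (c), note that $n(\bar F(t)-p)/a\to u$ by (b), and that $K(t-X_1)\to\mathbb 1\{X_1<q\}$ boundedly. Split $X_2,\dots,X_n$ into two halves, and let $S'$ and $S''$ be the corresponding sums of $K(t-X_i)$. By the Berry–Esseen theorem, each sum is within $C/a$ of a normal law in Kolmogorov distance. In particular,
$$\mathbb P(S'\in I)+\mathbb P(S''\in I)\le C/a\quad\text{for every interval }I\text{ of length one}. \tag{8}$$

Let $B_n$ be the set of $w$ with $\delta(Q(w))\le\epsilon_nn$ and $f(t-Q(w))\ge f(q)/2$. Then $|B_n|\to1$. By Lemma 2, the number of successes in $S'$ tends to infinity in probability. Fix an integer $j$. Up to $o(1)$ in total variation, $S'$ is the sum of $j$ independent uniform variables on $(0,1)$ and an independent remainder. By (8), this replacement changes $\mathbb P(W_t\in B)$ by $o(1/a)$.

The density of the sum of $j$ uniform variables is unimodal, so its variation is at most $Cj^{-1/2}$. Replacing $S''$ by its normal approximation therefore changes the density of the total by at most $Cj^{-1/2}/a$. After both replacements, the CLT for $S'$ shows that $a$ times the density of $W_t$ tends to $\varphi(u)$ uniformly on $(0,1)$. Letting $j\to\infty$ proves (c). □

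We can now prove Theorem 1 by showing that well-behaved samples carry almost all the probability in (6).

*Proof of Theorem 1.* Fix $\epsilon\in(0,1)$. Let $\mathcal G$ be the set of simple samples for which $\widehat f(\widehat q)/f(q)$ and $\widehat f^*(\widehat q)/f(q)$ lie in $[1-\epsilon,1+\epsilon]$.

Call a half of $X_2,\dots,X_n$ *regular at $t$* if two properties hold. First, its contributions to $\widehat f(t)$ and $\widehat f^*(t)$ are within $\epsilon f(q)/4$ of $f(q)/2$. Second, its contribution $\widehat F_1$ to $\widehat F$ satisfies
$$\operatorname{sign}(s-t)\big(\widehat F_1(s)-\widehat F_1(t)\big)\ge\tfrac14f(q)\min(|s-t|,n^{-1/2})\quad\text{for all }s. \tag{9}$$

The probability of irregularity tends to zero in $L^1_{\rm loc}(du)$. For the first property, this is Lemma 3 (b). For (9) with $|s-t|\le An^{-1/2}$ and $A$ fixed, apply the Hardy–Littlewood weak type inequality to $\widehat F_1'-f(q)/2$ on a bounded range of $u$, and use Lemma 3 (b). For $|s-t|>An^{-1/2}$, use Lemma 3 (a) and the bound $\sup|\widehat F_1-\mathbb E\widehat F_1|=O_{\mathbb P}(n^{-1/2})$, which follows from the same bound for the empirical cdf. The limiting failure probability in this last range tends to zero as $A\to\infty$.

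It suffices to argue along subsequences. We may therefore assume that the probability of irregularity and $e_n(u)$ both tend to zero for almost every $u$.

Let $M$ be the uncentered maximal function of $|\delta|$. Let $B_n'$ be the set of $w\in(0,1)$ with
$$Q(w)\in E,\qquad M(Q(w))\le\epsilon f(q)n/4,\qquad f(t-Q(w))\ge(1-\epsilon)f(q).$$
The set $\{M>\epsilon f(q)n/4\}$ has measure $O(1/n)$, so its $\delta^*$-mass tends to zero by (7). Hence $|B_n'|\to1$ for almost every $u$.

Suppose that $W_t\in B_n'$ and that both halves are regular at $t$. The extra observation in $X^t$ changes $\widehat F(s)-\widehat F(t)$ by at most $\min(\epsilon f(q)|s-t|/4,\ C/n)$. By (9), $t$ is then the only solution of $\widehat F=p$ for large $n$, and $X^t\in\mathcal G$ almost surely. If one half is irregular, we apply (8) to the other half. Together with Lemma 3 (c), this gives
$$a\,\mathbb P(W_t\in B_n',\ X^t\in\mathcal G)\to\varphi(u)\quad\text{for almost every }u.$$
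Let $\phi_n\to\phi$ almost everywhere, with $0\le\phi_n\le1$. Since $n\,dt=a\,du/f(q)$, Equation (6) and Fatou's lemma give
$$\liminf\mathbb E[\phi_n(\widehat u);\ X\in\mathcal G]\ge\frac{(1-\epsilon)^2}{1+\epsilon}\int\phi\,\varphi. \tag{10}$$

For almost every $u$, the variable $Z(t)$ is asymptotically distributed as $\kappa'N-\kappa u$, and $\widehat g(t)\to g(q)$ in probability. Apply (10) with
$$\phi_n(u)=\mathbb P\big(Z(t)\le z,\ |\widehat g(t)-g(q)|\le\epsilon\big),$$
and again with $Z(t)>z$. The two integrals in (10) are $\Phi(z)$ and $1-\Phi(z)$. Letting $\epsilon\downarrow0$ gives uniqueness of the solution, consistency of both density estimators, and $Z(\widehat q)\xrightarrow{\mathcal D}N$. Hence $\widehat V/V\to1$ in probability, and $T\xrightarrow{\mathcal D}N$ exactly when $b_n\to0$.

Under Condition 2 (b), $G(s)-G(q)=\rho(F(s)-p)+o(|s-q|)$. Convolving with $\delta$ and evaluating at $\bar q=q+O(n^{-1/2})$ gives $b_n\to0$. □

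From now on Condition 3 holds, $n$ is large and $h$ is small. Then $|\bar q-q|\le h$, and
$$\eta_n=\int_0^1\min\big(1,\delta(Q(w))/n\big)\,dw. \tag{11}$$
The following lemma bounds the fluctuations of the variables in (1) from above.

**Lemma 4.** *The law of $W$ is within $Ce^{-c/\eta_n}$ of the uniform law in total variation. If $\Psi$ is bounded, with bounded first and second derivatives on a fixed neighborhood of $(f(q),g(q))$, then*
$$|\mathbb E\Psi(\widetilde f,\widetilde g)-\Psi(f(q),g(q))|\le C(\eta_n+r_n),$$
*where $C$ depends on $\Psi$ only through these bounds.*

*Proof of Lemma 4.* For the first claim we may assume $\eta_n<1/4$. By (11), the set $B=\{w:\delta(Q(w))\le4n\eta_n\}$ has $|B|\ge3/4$. The sum of two independent uniform variables on $B$ thus has density at least $1/2$ modulo one. Given $J$ successes in Lemma 2, the law of $W$ is within $2^{-\lfloor J/2\rfloor}$ of uniform. As $J$ is binomial with mean at least $c/\eta_n$, the claim follows.

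Write $(\widetilde f,\widetilde g)=(f(q),g(q))+A_1+A_2$, where $A_2$ collects the term $\delta(Q(W))/n$ and all other terms with $\delta>n$. Then $\|\mathbb EA_1\|+\mathbb E\|A_1\|^2\le C(\eta_n+r_n)$. By the first claim and (11), $\mathbb E\min(1,\|A_2\|)\le C\eta_n$. It remains to take expectations in
$$\big|\Psi(\widetilde f,\widetilde g)-\Psi(f(q),g(q))-\nabla\Psi(f(q),g(q))\cdot A_1\big|\le C\big(\|A_1\|^2+\min(1,\|A_2\|)\big).\qquad\square$$

The matching lower bound is the central step. It must exclude the possibility, seen in Example 3, that two inconsistent density estimators have a consistent ratio. Put $D_n=\mathbb E\min(1,(R-\rho)^2)$.

**Lemma 5.** *We have $c\,\eta_n\le D_n\le C(\eta_n+r_n)$.*

*Proof of Lemma 5.* The upper bound is a case of Lemma 4. If the lower bound fails, there is a sequence with $n\to\infty$, $h\to0$ and $D_n/\eta_n\to0$. Since $\eta_n\le1$, we then have $R\to\rho$ in probability.

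*Step 1: the extra observation avoids the peaks of $\delta$.* As $\widetilde f$ and $\widetilde g$ are independent, there are constants $c_n>0$ with $\widetilde g/c_n\to g(q)$ and $\widetilde f/c_n\to f(q)$ in probability.

We use the degenerate convergence criterion (see [Gnedenko and Kolmogorov, 1954]). Row sums of independent, nonnegative, uniformly negligible variables $U_{nj}$ converge in probability to $\ell$ if and only if, for every $\epsilon>0$,
$$\sum_j\mathbb P(U_{nj}>\epsilon)\to0\quad\text{and}\quad\sum_j\mathbb E[U_{nj};U_{nj}\le\epsilon]\to\ell.$$
The terms of $\widetilde g/c_n$ are negligible, since each vanishes with probability $1-O(h)$. Hence, for every $\epsilon>0$,
$$n\,|\{\delta>\epsilon nc_n\}|\to0,\qquad\int\delta\,\mathbb 1\{\delta\le\epsilon nc_n\}\sim c_n.$$
The converse direction of the criterion now gives $(nc_n)^{-1}\sum_{i\ge2}\delta(\bar q-X_i)\to f(q)$. By (1), $\delta(Q(W))/(nc_n)\to0$ in probability. Choose $\epsilon_n\to0$ slowly, and put $H=\epsilon_nnc_n$ and $B=\{w:\delta(Q(w))\le H\}$. Then
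$$|B|\sim c_n,\qquad\mathbb P(W\in B)\to1. \tag{12}$$

*Step 2: $\eta_n\to0$.* We work on the circle $\mathbb R/\mathbb Z$. By Lemma 2, the law of $K(\bar q-X_i)$ is a mixture of three parts. These are a point mass at zero of weight $1-O(h)$, the uniform law on $B$ with weight of order $1/(n\epsilon_n)$, and a remainder.

Given the draws from the remainder, the number of draws from $B$ is binomial, with variance tending to infinity in probability. Adding two to this number changes its law by $o(1)$ in total variation. Let $U,U'$ be further independent uniform variables on $B$. By (12), $\mathbb P(W-U-U'\in B)\to1$. So there are points $w_n$ with $\mathbb P(w_n-U-U'\in B)\to1$.

By Markov's inequality, there is $\gamma_n\to0$ such that $|(w_n-y-B)\triangle B|\le\gamma_n|B|$ for all $y$ in a set of measure at least $|B|/2$. Comparing two such values of $y$ shows that the compact set
$$A=\{s:|(B+s)\triangle B|\le2\gamma_n|B|\}$$
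has $|A|\ge|B|/2$.

The inequality of [Raikov, 1939] states that $|A_1+A_2|\ge\min(1,|A_1|+|A_2|)$ for nonempty compact subsets of the circle. Thus $A+A+A+A$ has measure at least $\min(1,2|B|)$. Each of its points $s$ satisfies $|(B+s)\cap B|\ge(1-4\gamma_n)|B|$. Therefore
$$|B|^2=\int_0^1|(B+s)\cap B|\,ds\ge(1-4\gamma_n)\,|B|\,\min(1,2|B|).$$
This forces $|B|\to1$. By (12), $c_n\to1$. By (11), $\eta_n\le H/n+1-|B|\to0$.

*Step 3: the quantitative bound.* Lemma 4 now gives $\widetilde f\to f(q)$ and $\widetilde g\to g(q)$ in probability. Let $\widetilde g'$ be an independent copy of $\widetilde g$. Restricting to the event $f(q)/2\le\widetilde f\le2f(q)$ shows that
$$\mathbb E\min(1,(\widetilde g-\widetilde g')^2)\le CD_n.$$
Let $S,S'$ be independent copies of $\delta(\bar q-Y_1)/m$, and put $\beta(s)=\mathbb E[1-\cos(s(S-S'))]$ for $0\le s\le1$. Since $m\beta(s)\le C\eta_n\to0$,
$$CD_n\ge\mathbb E[1-\cos(s(\widetilde g-\widetilde g'))]=1-(1-\beta(s))^m\ge\tfrac m2\,\mathbb P(S'=0)\,\mathbb E[1-\cos(sS)].$$
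Integrating over $s$ gives
$$n\int\min(1,\delta^2/n^2)\le CD_n. \tag{13}$$
If $\delta(Q(W))>4f(q)n$ and $\widetilde g\le2g(q)$, then $R\le\rho/2$. These two events are independent, so the first claim of Lemma 4 gives
$$\int\delta\,\mathbb 1\{\delta>4f(q)n\}\le CD_n+Ce^{-c/\eta_n}. \tag{14}$$
The left sides of (13) and (14) add up to at least $c\eta_n$. This contradicts $D_n/\eta_n\to0$. □

The last lemma separates the numerator of $T$ from the estimated slope. On $[-\infty,\infty]$ we use the distance $|x-y|_*=|\arctan x-\arctan y|$.

**Lemma 6.** *Let $\tau:[0,\infty]\to[-\infty,\infty]$ be Borel, and put $D_\tau=\mathbb E|\tau(R)-\tau(\rho)|_*^2$. Then, with $C$ independent of $\tau$,*
$$\big|\mathbb P(Z(\widehat q)\le\tau(\widehat\rho))-\mathbb E\Phi(\tau(R))\big|\le C\big(r_n+\sqrt{r_nD_\tau}\big).$$

*Proof of Lemma 6.* By Hoeffding's inequality, $\mathbb P(|\widehat u|>\log n)=O(1/n)$. We therefore restrict to $|u|\le\log n$.

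For each of $X_2,\dots,X_n,Y_1,\dots,Y_m$, record its displacement from $t$ if this lies in $[-h,h]$, and otherwise record only that the observation is far. Call this record $\omega_t$, and let $L$ be the number of near observations. Let $R_t$ be the ratio (1) with $t$ in place of $\bar q$. Far observations contribute integers to $W_t$, so $R_t$ is a function of $\omega_t$, and this function does not depend on $t$.

Given $\omega_t$, the numbers of far observations to the left of $t$ in the two samples are independent binomial variables. The event $0<W_t\le1$ prescribes one value of the first of them. Applying (5) conditionally on the second sample gives
$$\mathbb P(Z(\widehat q)\le\tau(\widehat\rho))=\int\mathbb E\big[\Pi_t\ \mathbb P(Z(t)\le\tau(R_t)\mid\omega_t)\big]du+O(1/n), \tag{15}$$
where
$$\Pi_t=a\,\mathbb P(0<W_t\le1\mid\omega_t)\,\big(1+O(h+|u|n^{-1/2})\big).$$

By the Lipschitz assumption,
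$$\mathbb E[W_t/a\mid\omega_t]=-u-\zeta+O(\epsilon_u),\qquad\mathbb E[Z(t)\mid\omega_t]=-\kappa u-\zeta'+O(\epsilon_u),$$
with $\epsilon_u=h|u|+(1+u^2)n^{-1/2}$. Here $\zeta$ and $\zeta'$ are $n^{-1/2}$ times sums of independent centered terms. Each term is $O(1)$ for a near observation and $O(h)$ for a far one. Thus $\mathbb E(\zeta^2+\zeta'^2)\le Ch$. The conditional variances of $W_t/a$ and $Z(t)$ are $1$ and $\kappa'^2$, up to $O(r_n(1+|u|)+L/n)$, and $\mathbb EL/n\le Ch$.

For a binomial variable with standard deviation $s$ and success probability bounded away from $0$ and $1$, the probability of a point with standardized value $x$ is
$$s^{-1}\varphi(x)+O\big(s^{-2}(1+|x|)^{-3}\big)$$
(see [Petrov, 1975], Chapter VII). We apply this to $\Pi_t$, and then the Berry–Esseen theorem to $Z(t)$, on the event where $L\le\min(n,m)/2$ and $|\zeta|\le1+|u|/2$. The first restriction fails with probability at most $e^{-cn}$. When it holds, $\Pi_t$ is bounded, and the second restriction fails with probability at most $Ch(1+|u|)^{-2}$. The integrand of (15) is therefore
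$$\mathbb E\,J(\tau(R_t),\zeta,\zeta')+O\big(r_n(1+|u|)^{-2}\big),\qquad J(x,\zeta,\zeta')=\varphi(u+\zeta)\,\Phi\Big(\frac{x+\kappa u+\zeta'}{\kappa'}\Big).$$

Expand $J$ to first order in $(\zeta,\zeta')$. Treating $|\zeta|\le1+|u|/2$ and its complement separately, the remainder is at most $C(\zeta^2+\zeta'^2)(1+|u|)^{-2}$. As functions of $x$, both $J(x,0,0)$ and the gradient at $(0,0)$ are Lipschitz for $|\cdot|_*$, with constant $Ce^{-u^2/4}$. Since $\zeta$ and $\zeta'$ are centered, we may subtract the gradient at $x=\tau(\rho)$. The expected linear term is then at most
$$Ce^{-u^2/4}\big(h\,\mathbb E|\tau(R_t)-\tau(\rho)|_*^2\big)^{1/2} \tag{16}$$
in absolute value.

It remains to replace $R_t$ by $R$. As $f$ and $g$ are Lipschitz and positive near $q$, the squared Hellinger distance between the laws of $\omega_t$ and $\omega_{\bar q}$ satisfies $\mathcal H^2\le Cnh|t-\bar q|^2\le Chu^2$. For a bounded function $\chi$ of the record, we have the elementary bounds
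$$\mathbb E_t\chi^2\le2\,\mathbb E_{\bar q}\chi^2+2\|\chi\|_\infty^2\mathcal H^2,\qquad|\mathbb E_t\chi-\mathbb E_{\bar q}\chi|\le\mathcal H\,(2\,\mathbb E_t\chi^2+2\,\mathbb E_{\bar q}\chi^2)^{1/2}.$$
Apply the first to (16), and both to $\chi=J(\tau(R_t),0,0)-J(\tau(\rho),0,0)$. The integrand of (15) becomes
$$\mathbb EJ(\tau(R),0,0)+O\big((r_n+\sqrt{r_nD_\tau})(1+|u|)^{-2}\big).$$
Since $\int_{\mathbb R}J(x,0,0)\,du=\Phi(x)$, the lemma follows. □

Theorem 2 now reduces to a statement about scale mixtures of normal laws.

*Proof of Theorem 2.* Suppose first that $|b_n|>1$. The upper bound is trivial. Lemma 6 with constant $\tau$ shows that $Z(\widehat q)$ is within $Cr_n$ of $N$ in Kolmogorov distance. The statistic $T$ is zero or has the sign of $Z(\widehat q)+b_n$. Hence $d_n\ge\Phi(1)-1/2-Cr_n$, which gives (2).

Let $|b_n|\le1$, and put $y=Z(\widehat q)+b_n$. If $\widehat\rho<\infty$, then $\widehat V/V=\xi(\widehat\rho)^2+O(|y|n^{-1/2})$ and $\xi(\widehat\rho)\ge\kappa'$. For $y\neq0$, the numbers $T\xi(\widehat\rho)$ and $y$ have the same sign, and their reciprocals differ by $O(n^{-1/2})$. So $|T\xi(\widehat\rho)-y|_*\le Cn^{-1/2}$.

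For $x\ne0$, the event $T\le x$ therefore lies between the two events $Z(\widehat q)\le\tau_\pm(\widehat\rho)$, where
$$\tau_\pm(s)=\tan\big(\arctan(x\xi(s))\pm Cn^{-1/2}\big)-b_n$$
and $\tan$ is extended by $\pm\infty$ outside $(-\pi/2,\pi/2)$. This remains true when $\widehat\rho=\infty$. Uniformly in $x$, we have $D_{\tau_\pm}\le CD_n$. Lemmas 5 and 6 give (3).

Apply Lemma 4 to $\Phi(x\xi(\widetilde g/\widetilde f)-b_n)$, whose derivatives near $(f(q),g(q))$ are bounded uniformly in $x$. Together with (3), this gives the upper bound in (2).

For the lower bound, take $N$ independent of $R$, and let $d^*$ be the Kolmogorov distance from $(N+b_n)/\xi(R)$ to $N$. Comparing the probabilities of the two signs gives $d^*\ge c|b_n|$. The distance from $N/\xi(R)$ to $N$ is then at most $d^*+|b_n|\le Cd^*$.

The function $\psi(x)=x^2e^{-x^2}$ has bounded variation, and
$$\mathbb E\psi(sN)=s^2(1+2s^2)^{-3/2}.$$
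On $s\ge0$, this expression has a unique and nondegenerate maximum at $s=1$. The function $\xi$ is increasing, with $\xi(\rho)=1$ and $\xi'(\rho)>0$. By Lemma 5,
$$Cd^*\ge\mathbb E\psi(N)-\mathbb E\psi(N/\xi(R))\ge cD_n\ge c\,\eta_n.$$
Thus (3) gives $d_n\ge c(\eta_n+|b_n|)-C(r_n+\sqrt{r_n\eta_n})$. The inequality $\sqrt{r_n\eta_n}\le\epsilon\eta_n+r_n/\epsilon$, with $\epsilon$ small, completes the proof. □

It remains to specialize the bound to kernels.

*Proof of Corollary 2.* A translation of $\delta$ leaves $b_n$ unchanged, so we may center $k$ when computing the bias. Let $\sigma_k^2>0$ be its variance. A Taylor expansion gives
$$\bar G(\bar q)-G(q)=\tfrac12\sigma_k^2h^2f(q)\,(g/f)'(q)+o(h^2).$$
Hence $|b_n|\asymp\sqrt nh^2$.

At least half of the mass of $\delta$ lies where $\delta>1/(4h)$. So $\eta_n\ge c\min(1,1/(nh))$, and $\eta_n+\sqrt nh^2\ge cn^{-1/2}$. Also $h\to0$, and $h\le\epsilon\sqrt nh^2+n^{-1/2}/\epsilon$ for every $\epsilon>0$. With these bounds, (2) gives (4) for large $n$, with constants independent of the bandwidth sequence.

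By (4), $d_n=O(n^{-1/2})$ requires $h\asymp n^{-1/2}$. For such bandwidths, $nh\,\eta_n=\int\min(nhk,k^2)\to\int k^2$. This proves the second claim.

Multiplying all scores by $s$ has the same effect on $T$ as replacing $h$ by $h/s$. Pass to a subsequence on which $\sqrt nh$ converges in $[0,\infty]$. If the limit is infinite, (4) gives $\sqrt n\,d_n\to\infty$. Otherwise, a large enough $s$ makes $\liminf\sqrt n\,\eta_n$ as large as we wish, and (4) gives $\liminf\sqrt n\,d_n>0$ along the subsequence. □
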